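\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\um}{\underline{m}}

\title{\bf Personalized Federated Learning\\ at a Dimension-Free Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

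\begin{abstract}
The generalization bound of adaptive personalized federated learning (APFL) promises a gain over local training only to clients that resemble the average client. We give a method under which every client competes with the best coalition of collaborators, without knowing that coalition and with no assumption on the other clients. Suppose that $n$ clients hold $m_1$ examples each, the loss class has dimension $d$, and some $k$ clients are within discrepancy $\epsilon$ of a given client. That client then attains excess risk
\[
O\Big(\epsilon+\sqrt{\tfrac{d}{km_1}}+\sqrt{\tfrac{\log(en/k)}{m_1}}\Big).
\]
The last term is the price of not knowing the coalition. In earlier bounds that allow a minority of similar clients, it grew polynomially with $d$ or $n$. Our bound dominates the APFL bound for every mixing parameter, and we prove a matching lower bound. We also derive fast rates and close a polynomial gap left by Chakraborty and Maity (2026) in the cost of adaptation for multi-source estimation. The results are statistical: the method takes time exponential in $n$.
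\end{abstract}

\section{Introduction}\label{sec:intro}
Federated learning allows many data holders to train together while their records stay where they were collected \citep{mcmahan2017}. It matters most when the model is too rich for any one participant to fit. Participants rarely share a distribution, however, so a model trained for all of them may serve some of them badly. Personalization seeks the variance reduction of pooling without its bias.

\citet{deng2020} proposed APFL, in which each client interpolates between a local model and the global one. Their main theorem bounds the risk of this mixture by a local term plus a global term, and the global term contains the distance from the client to the \emph{average} distribution. Now consider a federation made of ten equally large, unrelated populations. Each client has many perfect collaborators, yet each is far from the average, and the theorem certifies no benefit.

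A client would prefer to train with its own population, but it does not know who belongs to it. Estimating its discrepancy to another client can take as many examples as learning alone. Validating a model for each of the $\binom nk$ coalitions of size $k$ takes about $k\log(en/k)$ examples, so the larger and more useful coalitions are the harder ones to validate.

In this paper we show that the factor $k$ can be removed, because \textbf{the members of a coalition can share the cost of finding it}. The server keeps a distribution over coalition models. Each client in turn ranks the models, and the server mixes its distribution with a version tilted by that ranking. A good coalition of size $k$ starts with mass $e^{-O(k\log(en/k))}$ and is supported by $k$ rankings. We prove that the models about as good as its own then receive mass $(k/n)^{O(1)}$, up to a constant factor, whatever distributions the other clients have. A short random list therefore contains one of them. Table~\ref{tab:compare} compares the resulting bound with earlier ones.

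\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Approach & Setting & Overhead $\omega$\\
\midrule
Local--global mixing \citep{deng2020} & VC classes & at least $d$\\
Estimated discrepancies \citep{konstantinov2019} & VC classes & $d$\\
Selection over mixtures \citep{mansour2021} & VC classes & $\tilde O(n)$\\
Q-aggregation \citep{blanchard2024,fermanian2026} & Hilbert spaces & $\tilde O(\sqrt d)$\\
Theorem~\ref{thm:main} & VC classes & $\log(en/k)$\\
\bottomrule
\end{tabular}
\caption{Error bounds of the form $\sqrt{(d/k+\omega)/m_1}$ when an unknown set of $k$ out of $n$ clients shares the target distribution. The Hilbert-space row is specialized to isotropic noise in dimension $d$.}
\label{tab:compare}
\end{table}

\paragraph{Organization.} Section~\ref{sec:related} surveys earlier results. Section~\ref{sec:pfl} defines the personalized model and states the main theorem, and Section~\ref{sec:lower} shows that it is optimal. Section~\ref{sec:fast} gives fast rates. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} treat extensions and limitations. Proofs are in the appendices.

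\section{Related Work}\label{sec:related}
We group earlier guarantees by what they assume about the similarity of clients.

\paragraph{Personalization around one global model:}
Model interpolation was analyzed by \citet{deng2020} and \citet{mansour2020}. For smooth strongly convex losses, minimax rates are known when the local optima lie near a common center \citep{chen2023,yu2024}. We do not assume that such a center exists.

\paragraph{Personalization via weighted collaboration:}
When discrepancies are known, one can choose sources or weights by minimizing a risk bound \citep{crammer2008,bendavid2010}. \citet{konstantinov2019} estimate the discrepancies, which brings back the local complexity term. The closest result for general classes is due to \citet{mansour2021}, who compete with the best mixture of sources at the price $\tilde O(\sqrt{n/m_i})$, where $m_i$ is the local sample size. Their benchmark also covers targets that are close to a mixture but to no single source, and for it they prove that this price is necessary. Our theorem shows that the dependence on $n$ is logarithmic when collaborators are individually close to the target. For losses in a reproducing kernel Hilbert space, \citet{fermanian2026}, building on \citet{blanchard2024}, compete with the best coalition. Their gain in squared error is capped by the square root of an effective dimension.

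\paragraph{Clustered clients:}
\citet{crammer2012} and \citet{mansour2020} compete with the best assignment of \emph{all} clients to $K$ models; see also \citet{dengqiao2024}. With $K=n/k$, their bounds on the \emph{average} risk have the same form as ours, up to logarithms. We obtain this rate for an individual client, with no structure imposed on the rest of the federation.

\paragraph{Robust and list-decodable learning:}
\citet{konstantinov2020} and \citet{jain2020} learn VC classes when most sources are relevant. Parametric models with heterogeneous and outlying tasks are treated by \citet{duan2023} and \citet{tian2026}. For a relevant minority, the idea of forming a list and choosing from it with trusted data is due to \citet{charikar2017}, and the error $\sqrt{\log(n/k)}$ is known to be optimal for list-decoding a Gaussian mean \citep{diakonikolas2018}. The usual overlap argument \citep{steinhardt2018} tolerates a stronger adversary than ours. It relies on sub-collections of about $k^2/n$ relevant sources, which here would replace $d/k$ by $dn/k^2$. Our argument avoids this loss.

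\paragraph{Limits of adaptation:}
\citet{hanneke2022} and \citet{hanneke2026} prove that oracle rates are in general unattainable when source quality is unknown. \citet{chakraborty2026} determine the cost of adaptation in parameter estimation for a fixed number of sources, and leave a polynomial gap when that number grows. Section~\ref{sec:param} closes the gap.

\section{Personalized Federated Learning}\label{sec:pfl}
Client $j\in[n]$ holds $m_j$ i.i.d.\ examples from a distribution $\cD_j$ on $\mathcal X\times\mathcal Y$, and the samples are independent. To avoid rounding, each $m_j$ is a positive multiple of three. For $h\in\cH$ write $\ell_h(x,y)=\ell(h(x),y)$ and $\cL_\cD(h)=\E_\cD\ell_h$. The risk and excess risk of client $j$ are $\cL_j=\cL_{\cD_j}$ and $\cE_j(h)=\cL_j(h)-\inf_{\cH}\cL_j$.

A \emph{coalition} is a nonempty set $S\subseteq[n]$. Put
\[
m_S=\sum_{j\in S}m_j,\qquad \um_S=\min_{j\in S}m_j,\qquad \cD_S=\sum_{j\in S}\frac{m_j}{m_S}\cD_j ,
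\]
and let $m=m_{[n]}$ and $\bar\cD=\cD_{[n]}$.\footnote{\citet{deng2020} define $\bar\cD$ as the unweighted average but state their bound with the pooled size $m$. The definitions agree for equal sample sizes. In general, the pooled mixture is the one for which the rate in $m$ holds.} Unless stated otherwise, $C$ is an absolute constant that may change between occurrences. We assume that empirical minimizers exist and that suprema are measurable.

\begin{assumption}[Bounded loss of finite dimension]\label{as:vc}
The functions $\ell_h$, $h\in\cH$, take values in $[0,1]$ and form a class of pseudo-dimension (VC dimension of the subgraphs) at most $d$, where $d\ge1$.
\end{assumption}
A loss bounded by $B$ is handled by rescaling. We need neither convexity nor Lipschitz continuity.

\subsection{Personalized model}
Each client splits its sample into three equal parts, with empirical risks $\hat\cL_j^{(1)},\hat\cL_j^{(2)},\hat\cL_j^{(3)}$. The parts are used for training, ranking and selection, respectively. Every coalition $T$ receives a model, a mixing parameter and an initial weight:
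\begin{equation}\label{eq:init}
\bar h_T\in\arg\min_{h\in\cH}\sum_{j\in T}m_j\hat\cL^{(1)}_j(h),\qquad
\alpha_T=\frac{|T|}{2n},\qquad w_0(T)=\Big(\frac{\alpha_T}{e}\Big)^{|T|}.
\end{equation}
In round $j$, client $j$ reports the scores $s_j(T)=\hat\cL^{(2)}_j(\bar h_T)$, and the server computes
\begin{equation}\label{eq:update}
\begin{aligned}
\pi_j(T)&=\frac{\alpha_Tw_{j-1}(T)}{\sum_{T'}\alpha_{T'}w_{j-1}(T')},\qquad
r_j(T)=\pi_j\big(\{T':s_j(T')\le s_j(T)\}\big),\\
w_j(T)&=(1-\alpha_T)\,w_{j-1}(T)+\alpha_T\,\frac{w_{j-1}(T)}{2\sqrt{r_j(T)}}.
\end{aligned}
\end{equation}
Here $r_j(T)\in(0,1]$ is the quantile at which client $j$ ranks the model of $T$. As in APFL, a global and a local object are combined convexly, but the objects are now weights on models. Algorithm~\ref{alg} gives the whole procedure. Its only parameter is the confidence level.

\begin{algorithm2e}[t]
\DontPrintSemicolon
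\caption{Shortlist \texttt{APFL}}\label{alg}
\textbf{input:} confidence level $\delta\in(0,1)$\;
Compute $\bar h_T,\alpha_T,w_0(T)$ for every coalition $T$ by \eqref{eq:init}\;
\lFor{$j=1,\dots,n$}{compute $\pi_j$ and $w_j$ by \eqref{eq:update}}
Set $\bar\pi=\frac1n\sum_j\pi_j$ and $N=2+\lceil(8n)^9/\delta^3\rceil$\;
Draw $T_3,\dots,T_N$ i.i.d.\ from $\bar\pi$ and broadcast the list $g_t=\bar h_{T_t}$\;
\For{each client $i$}{
Set $g_1=\bar h_{[n]}$, $g_2=\bar h_{\{i\}}$ and $g\leftarrow g_1$\;
\For{$t=2,\dots,N$}{
Let $\hat\mu$ and $\hat v$ be the averages of $\ell_g-\ell_{g_t}$ and $(\ell_g-\ell_{g_t})^2$ on the third part\;
Set $z_t=3\log(4t^3/\delta)/m_i$\;
\lIf{$\hat\mu>2\sqrt{\hat vz_t}+4z_t$}{$g\leftarrow g_t$}}
\textbf{output:} personalized model $\hat h_i=g$\;}
\end{algorithm2e}

\begin{remark}
The ingredients of the algorithm have precedents. Mixing a prior with its posterior is the predictive recursion of \citet{newton2002}, and related updates track recurring experts \citep{bousquet2002,koolen2012}. One rate per expert is the device of \citet{gaillard2014}. The map $r\mapsto1/(2\sqrt r)$ is a standard calibrator of p-values \citep{vovk2021}, and the last loop is an empirical Bernstein test \citep{maurer2009}. The new step is Lemma~\ref{lem:key}, which shows that with ranks in place of likelihoods, the cost of identifying a coalition is divided among its members.
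\end{remark}

\subsection{Generalization guarantees}
We measure heterogeneity by how much two distributions can disagree when they compare two models.

\begin{definition}[Discrepancy]
For distributions $\cD,\cD'$ and a coalition $S$, let
\[
\Delta(\cD,\cD')=\sup_{h,h'\in\cH}\big|[\cL_\cD(h)-\cL_\cD(h')]-[\cL_{\cD'}(h)-\cL_{\cD'}(h')]\big|,\qquad
\Delta_i(S)=\max_{j\in S}\Delta(\cD_i,\cD_j).
\]
\end{definition}

\begin{remark}
Since $|\ell_h-\ell_{h'}|\le1$, we have $\Delta(\cD,\cD')\le\|\cD-\cD'\|_1$, the divergence used by \citet{deng2020}. Also, $\Delta$ is at most twice the label discrepancy used by \citet{mansour2021}.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:vc} hold and fix a client $i$. With probability at least $1-6\delta$, the output of Algorithm~\ref{alg} satisfies all three bounds
\begin{align}
\cE_i(\hat h_i)&\le\Delta(\cD_i,\bar\cD)+C\sqrt{\frac{d+\log(1/\delta)}{m}},\label{eq:glob}\\
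\cE_i(\hat h_i)&\le C\sqrt{\frac{d+\log(1/\delta)}{m_i}},\label{eq:loc}\\
\cE_i(\hat h_i)&\le\min_{\emptyset\ne S\subseteq[n]}\left\{2\Delta_i(S)+C\sqrt{\frac d{m_S}}
+C\sqrt{\frac{\log(en/|S|)+\log(1/\delta)}{m_i\wedge\um_S}}\right\}.\label{eq:coal}
\end{align}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The first two terms of \eqref{eq:coal} are the bias and the estimation error of a learner who is told to train on $S$. The third is the price of not being told. It does not involve $d$, and it does not grow with $n$ when $S$ is a fixed fraction of the federation. With equal sample sizes and $k$ identical clients, $O\big((d/k+\log(en/k))/\varepsilon^2\big)$ examples per client give excess risk $\varepsilon$ at constant confidence.

\paragraph{Comparison with the APFL bound.}
Let $\bar h^*$ minimize the pooled empirical risk $\hat\cL_{\bar\cD}$, and put
\[
A_{\rm glob}=\hat\cL_{\bar\cD}(\bar h^*)+\|\bar\cD-\cD_i\|_1+C\sqrt{\frac{d+\log(1/\delta)}m},\qquad
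A_{\rm loc}=\inf_\cH\cL_i+2C\sqrt{\frac{d+\log(1/\delta)}{m_i}}.
\]
Theorem~1 of \citet{deng2020} bounds the risk of their mixed model by
\begin{equation}\label{eq:apfl}
2(1-\alpha_i)^2A_{\rm glob}+2\alpha_i^2\big(A_{\rm loc}+G\lambda_\cH\big).
\end{equation}
Here $G$ is the Lipschitz constant of the loss. The term $\lambda_\cH$ is the empirical $L_1$ diameter of $\cH$, which does not vanish as the sample grows.

\begin{corollary}\label{cor:apfl}
For a suitable $C$, with probability at least $1-4\delta$ we have $\cL_i(\hat h_i)\le\min\{A_{\rm glob},A_{\rm loc}\}$. This is at most \eqref{eq:apfl} for every $\alpha_i\in[0,1]$.
\end{corollary}

\paragraph{Optimal collaboration weights.}
The algorithm also competes with any weighting chosen with full knowledge of the pairwise discrepancies.

\begin{corollary}\label{cor:weights}
With probability at least $1-6\delta$, every probability vector $\lambda$ on $[n]$ satisfies
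\[
\cE_i(\hat h_i)\le4\sum_j\lambda_j\Delta(\cD_i,\cD_j)+C\sqrt{d\sum_j\frac{\lambda_j^2}{m_j}}+C\sqrt{\frac{\log(en/\delta)}{\min_jm_j}}.
\]
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Optimality Analysis}\label{sec:lower}
Consider a target client $0$ with $m_0$ examples and $n$ other clients with $m_1$ examples each. Let $\mathcal X=[d]$, $\mathcal Y=\{\pm1\}$, $\cH=[-1,1]^{\mathcal X}$ and $\ell_h(x,y)=|h(x)-y|/2$. Assumption~\ref{as:vc} holds because $\ell_h=(1-yh(x))/2$ is affine in $d$ parameters.

\begin{definition}[Heterogeneity profile]
A federation has profile $0\le\epsilon_1\le\dots\le\epsilon_n$ if, for each $k$, at least $k$ clients $j\in[n]$ satisfy $\|\cD_j-\cD_0\|_1\le\epsilon_k$. The rate of the profile is
\[
R=\min\left\{1,\ \sqrt{\frac d{m_0}},\ \min_{k\in[n]}\Big(\epsilon_k+\sqrt{\frac d{km_1}}+\sqrt{\frac{\lfloor\log_2(n/k)\rfloor}{m_0}}\Big)\right\}.
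\]
\end{definition}

\begin{theorem}\label{thm:lower}
Fix any profile and any learner, which may know the profile and see all the data. There is a federation with this profile on which the learner's output $\hat h$ satisfies $\Prob\big(\cE_0(\hat h)\ge R/128\big)\ge1/7$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Suppose that $m_0\le m_1$. Taking for $S$ the $k$ clients nearest to the target, Theorem~\ref{thm:main} gives $\cE_0(\hat h_0)\le C\big(R+\sqrt{\log(e/\delta)/m_0}\big)$. At constant confidence, Algorithm~\ref{alg} is therefore minimax optimal up to an absolute constant for every profile with $R\ge1/\sqrt{m_0}$. This includes every profile that assumes nothing about half of the clients, that is, $\epsilon_k=2$ for $k>n/2$. For other profiles the two bounds also differ by an additive $O(1/\sqrt{m_0})$.

\section{Fast Rates}\label{sec:fast}
\subsection{Losses with curvature}
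The same algorithm achieves faster rates under a standard variance condition, without knowing its parameters.

\begin{assumption}[Bernstein condition]\label{as:bern}
For given $\beta\in[0,1]$ and $V\ge1$, client $j$ has a risk minimizer $h_j^*\in\cH$ such that $\E_{\cD_j}(\ell_h-\ell_{h_j^*})^2\le V\cE_j(h)^\beta$ for all $h\in\cH$.
\end{assumption}

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{as:vc} hold. Fix a client $i$ and a coalition $S$ with $\max_{j\in S}m_j\le2\um_S$, and let Assumption~\ref{as:bern} hold for all $j\in S\cup\{i\}$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\cE_i(h)\le\psi(\cE_j(h))$ for all $h\in\cH$ and $j\in S$. Put
\[
\Lambda_S=\inf_{h\in\cH}\sum_{j\in S}\frac{m_j}{m_S}\cE_j(h),\qquad L=\log\frac{en}{|S|\delta}.
\]
Then, with probability at least $1-5\delta$,
\[
\cE_i(\hat h_i)\le2\psi\left(C\Lambda_S+C\Big(\frac{Vd\log m_S}{m_S}+\frac{VL}{\um_S}\Big)^{\frac1{2-\beta}}\right)+C\Big(\frac{VL}{m_i}\Big)^{\frac1{2-\beta}}.
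\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:fast}. \end{proof}

For the two losses studied by \citet{deng2020}, this takes a simple form.

\begin{corollary}\label{cor:square}
Let $\cH$ be convex and let $\ell$ be the squared or squared hinge loss, scaled so that Assumption~\ref{as:vc} holds. Assume that risk minimizers exist and that $\max_{j\in S}m_j\le2\um_S$. Suppose that $\cE_i\le\kappa\cE_j+\Gamma$ on $\cH$ and $\cE_j(h_i^*)\le\Gamma$ for all $j\in S$, where $\kappa\ge1$. Then, with probability at least $1-5\delta$,
\[
\cE_i(\hat h_i)\le C\kappa\Big(\Gamma+\frac{d\log m_S}{m_S}+\frac{L}{m_i\wedge\um_S}\Big).
\]
\end{corollary}

\subsection{Parameter estimation}\label{sec:param}
We recall the model of \citet{chakraborty2026}, with noise scale one. One observes independent estimates $\tilde\theta_0,\dots,\tilde\theta_n$ of vectors $\theta_0,\dots,\theta_n\in\mathbb R^d$, with sample sizes $m_0$ and $m_1=\dots=m_n$. For a known $K\ge1$,
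\begin{equation}\label{eq:subg}
\Prob\big(\langle a,\tilde\theta_j-\theta_j\rangle>t\big)\le Ke^{-m_jt^2/2}\qquad\text{for all unit vectors $a$ and all $t>0$}.
\end{equation}
Given bounds $\|\theta_j-\theta_0\|\le b_j$ with $b\in[0,1]^n$, their oracle rate is
\[
\mathfrak R(b)=\min_{S\subseteq[n]}\Big\{\max_{j\in S}b_j^2+\frac d{m_0+|S|m_1}\Big\},
\]
where an empty maximum is zero. Their \emph{intrinsic cost of adaptation} $\mathfrak C^\star$ is the infimum, over estimators that do not know $b$, of the largest ratio $\E\|\hat\theta-\theta_0\|^2/\mathfrak R(b)$ over all $b$ and all laws consistent with $b$. For growing $n$, they report that adaptation is possible when $n=O(d\wedge\sqrt{dm_0/m_1})$ and impossible when $n\gg d\wedge(dm_0/m_1)$.

\begin{theorem}\label{thm:param}
There are an estimator $\hat\theta$ and a constant $C_K$, depending only on $K$, such that under \eqref{eq:subg},
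\begin{equation}\label{eq:param}
\E\|\hat\theta-\theta_0\|^2\le C_K\min\left\{\frac d{m_0},\ \min_{\emptyset\ne S\subseteq[n]}\Big[\max_{j\in S}\|\theta_j-\theta_0\|^2+\frac d{|S|m_1}+\frac{\log(en/|S|)}{m_0\wedge m_1}\Big]\right\}.
\end{equation}
Consequently, for all $n\ge2$,
\[
\max\Big\{1,\frac{nm_1}{48\,dm_0}\Big\}\le\mathfrak C^\star\le2C_K\Big(1+\frac{nm_1}{d\,(m_0\wedge m_1)}\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:param}. \end{proof}

Thus adaptation is possible in the whole range $n=O(d\wedge(dm_0/m_1))$. When $m_0\le m_1$, the cost is of exact order $1\vee nm_1/(dm_0)$, uniformly in $n$. The new part is the upper bound. The lower bound follows their two-configuration idea.

\section{Discussion and Extensions}\label{sec:discussion}
\paragraph{Why the average distribution is not enough.}
Take the distributions $P_\sigma$ of Appendix~\ref{app:lower} with $s=d$. Give $P_\sigma$ to half of the clients and $P_{-\sigma}$ to the other half, with $m_1$ examples each. Then $\bar\cD$ does not depend on $\sigma$. By the testing argument there, a client that knows $\bar\cD$ exactly, and otherwise sees only its own sample, has worst-case excess risk of order $1\wedge\sqrt{d/m_1}$. Theorem~\ref{thm:main} gives $O(\sqrt{(1+d/n)/m_1})$, which tends to zero in regimes where the former stays constant.

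\paragraph{Combination with other methods.}
Any fixed number of further predictors, trained on the first parts and with loss in $[0,1]$, can be inserted after $g_2$. By Lemma~\ref{lem:select}(b), the output is then within $C\sqrt{\log(e/\delta)/m_i}$ of each of them, and Theorem~\ref{thm:main} still holds. Inserting the model of \citet{mansour2021} gives their guarantee for mixtures together with ours.

\paragraph{Clients that arrive late.}
The list $g_3,\dots,g_N$ is common to all clients, and the proof of \eqref{eq:coal} does not use that $i$ helped to build it. A newcomer obtains the same bound by running the last loop.

\section{Conclusion and Future Work}\label{sec:conclusion}
A client can match its best coalition at a price that depends logarithmically on the coalition's share of the federation and not at all on the dimension. Two limitations remain. First, Algorithm~\ref{alg} fits $2^n-1$ models, so it does not replace the optimization results of \citet{deng2020}. The computational gaps known for high-dimensional clustering \citep{even2024} suggest that efficient methods may have to pay more. Second, we have matched the bounds only when the target has no more data than its collaborators. The best dependence on $\um_S$ when $m_i\gg\um_S$ is left open.

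\appendix
\section{Proof of Generalization Bound}\label{app:main}
Lemma~\ref{lem:key} shows that the model of a coalition cannot be ranked in an extreme top quantile by most of its members, since its weight would then exceed the total weight. Lemma~\ref{lem:list} deduces that comparable models appear early in the list. Lemma~\ref{lem:select} analyzes the final selection.

We use three standard facts.
\begin{itemize}
\item[(F1)] \citep{haussler1995} Under Assumption~\ref{as:vc}, for every probability measure $Q$ and $\varepsilon\in(0,1]$, the loss class contains an $\varepsilon$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\varepsilon)^d$.
\item[(F2)] For independent examples $\xi_1,\dots,\xi_M$, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}\Big|\frac1M\sum_l\big(\ell_h(\xi_l)-\E\ell_h(\xi_l)\big)\Big|\le C\sqrt{\frac{d+\log(1/\delta)}M}.
\]
This follows from (F1) by symmetrization, chaining and bounded differences, none of which needs identical distributions \citep{boucheron2013}.
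\item[(F3)] (Bernstein's inequality; \citealp[Section~2.8]{boucheron2013}.) Consider the average of $M$ i.i.d.\ variables with variance at most $v$ and $|X-\E X|\le c$. Its deviation from the mean in a given direction exceeds $\sqrt{2vz}+cz/3$ with probability at most $e^{-Mz}$. It is at least $u>0$ with probability at most $\exp(-Mu^2/(2v+2cu/3))$.
\end{itemize}

\subsection{Proof of Useful Lemmas}
We state the first lemma in a form that also serves Appendix~\ref{app:param}. Let $\cF_0\subseteq\dots\subseteq\cF_n$ be a filtration. In round $j$, a deterministic family $\cA_j$ of coalitions is \emph{active}, and its scores $s_j(T)$ are $\cF_j$-measurable. The update \eqref{eq:update} is applied within $\cA_j$. Inactive coalitions keep their weights and have $\pi_j(T)=0$, and a round with $\cA_j=\emptyset$ is skipped. For a size $k\in[n]$ and $\delta\in(0,1)$, write
\[
q=\delta^2\Big(\frac k{8n}\Big)^8,\qquad t_*=\Big\lceil\frac{(8n/k)^9}{\delta^3}\Big\rceil,\qquad L=\log\frac{en}{k\delta}.
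\]
Both $\log(2/q)$ and $\log(t_*+2)$ are at most $CL$.

\begin{lemma}[Sharing the cost of a coalition]\label{lem:key}
Fix coalitions $T_0$ and $S$ of size $k$, with $T_0\in\cA_j$ for all $j\in S$. With probability at least $1-\delta$, more than $k/2$ indices $j\in S$ satisfy
\begin{equation}\label{eq:key}
\bar r_j:=\sum_{T\in\cA_j}\pi_j(T)\,\Prob\big(s_j(T)\le s_j(T_0)\mid\cF_{j-1}\big)\ge q.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the total weight is at most one.} Since $\binom nl\le(en/l)^l$, we have $\sum_Tw_0(T)\le\sum_{l\ge1}2^{-l}=1$. In round $j$, sort the active coalitions by nondecreasing score, and let $p_a$ be the $\pi_j$-mass of the first $a$ of them. The $a$th coalition has $r_j\ge p_a$, so
\[
\sum_{T\in\cA_j}\frac{\pi_j(T)}{2\sqrt{r_j(T)}}\le\sum_a\frac{p_a-p_{a-1}}{2\sqrt{p_a}}\le\sum_a\big(\sqrt{p_a}-\sqrt{p_{a-1}}\big)=1.
\]
Multiplying by $\sum_{T\in\cA_j}\alpha_Tw_{j-1}(T)$ shows that \eqref{eq:update} does not increase the total weight.

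\emph{Step 2: a deterministic bound on the ranks.} Let $\alpha=\alpha_{T_0}=k/(2n)\le1/2$. A round $j\in S$ multiplies the weight of $T_0$ by at least $\alpha/(2\sqrt{r_j(T_0)})$. Any other round multiplies it by at least $1-\alpha$, and $(1-\alpha)^n\ge e^{-2\alpha n}=e^{-k}$. Hence
\[
1\ge w_n(T_0)\ge\Big(\frac\alpha e\Big)^ke^{-k}\prod_{j\in S}\frac{\alpha}{2\sqrt{r_j(T_0)}}.
\]
Using $8e^2\le64$, we obtain
\[
\prod_{j\in S}r_j(T_0)\ge\Big(\frac{k^2}{8e^2n^2}\Big)^{2k}\ge\Big(\frac k{8n}\Big)^{4k}.
\]

\emph{Step 3: passage to conditional expectations.} The distribution $\pi_j$ is $\cF_{j-1}$-measurable, so $\bar r_j=\E[r_j(T_0)\mid\cF_{j-1}]\in(0,1]$. By successive conditioning, $\prod_{j\in S}r_j(T_0)/\bar r_j$ has mean one. Markov's inequality and Step 2 give $\prod_{j\in S}\bar r_j\ge\delta(k/8n)^{4k}$ with probability at least $1-\delta$. If at least $k/2$ factors were below $q$, the product would be below $q^{k/2}=\delta^k(k/8n)^{4k}$, a contradiction.
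\end{proof}

In Algorithm~\ref{alg} all coalitions are always active. There, $\cF_0$ is generated by the first parts of all samples, and $\cF_j$ by $\cF_0$ and the second parts of clients $1,\dots,j$.

\begin{lemma}[A good model appears early]\label{lem:list}
Fix a coalition $S$ of size $k$. Let a set $J\subseteq S$ and a family $\cG$ of coalitions be $\cF_0$-measurable. Outside an event of probability $2\delta$, the following implication holds. If $|J|\ge3k/4$ and
\begin{equation}\label{eq:sep}
\Prob\big(\hat\cL_j^{(2)}(\bar h_T)\le\hat\cL_j^{(2)}(\bar h_S)\mid\cF_0\big)\le q/2\qquad\text{for all }j\in J,\ T\notin\cG,
\end{equation}
then $T_t\in\cG$ for some $3\le t\le t_*+2$. For this index, $z_t\le CL/m_i$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:key} with $T_0=S$. All models are $\cF_0$-measurable and the second part of client $j$ is independent of $\cF_{j-1}$. So in \eqref{eq:key} we may condition on $\cF_0$ instead, and \eqref{eq:sep} gives $\bar r_j\le\pi_j(\cG)+q/2$ for $j\in J$. On the event of Lemma~\ref{lem:key}, at least $k/4$ members of $J$ satisfy \eqref{eq:key}, and each of them has $\pi_j(\cG)\ge q/2$. Thus $\bar\pi(\cG)\ge kq/(8n)$. Given the data, the first $t_*$ draws then miss $\cG$ with probability at most $\exp(-t_*kq/(8n))\le e^{-1/\delta}\le\delta$. Finally, $t_*+2\le N$.
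\end{proof}

\begin{lemma}[Local selection]\label{lem:select}
With probability at least $1-\delta$, the following hold for all $2\le t\le N$:
\begin{itemize}
\item[(a)] $\cL_i(\hat h_i)\le\cL_i(g_1)$;
\item[(b)] $\cL_i(\hat h_i)\le\cL_i(g_t)+20\sqrt{z_t}$;
\item[(c)] $\cE_i(\hat h_i)\le2\cE_i(g_t)+C(Vz_t)^{1/(2-\beta)}$, if client $i$ satisfies Assumption~\ref{as:bern}.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on the list, which is independent of the third part. For $s<t$, let $\mu$ and $v$ be the first and second moments of $\ell_{g_s}-\ell_{g_t}$ under $\cD_i$. Let $\hat\mu$ and $\hat v$ be their empirical versions, and put $z=z_t$. By (F3), outside an event of probability $4e^{-m_iz/3}=\delta/t^3$,
\[
|\hat\mu-\mu|\le\sqrt{2vz}+\tfrac23z,\qquad|\hat v-v|\le\sqrt{2vz}+\tfrac13z\le\tfrac12v+\tfrac43z.
\]
Since $\sum_{t\ge2}(t-1)/t^3<1$, these hold for all pairs with probability at least $1-\delta$. They imply $v\le2\hat v+3z$ and $\hat v\le2v+2z$, and therefore
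\[
|\hat\mu-\mu|\le2\sqrt{\hat vz}+4z\le3\sqrt{vz}+7z.
\]
A replacement thus occurs only when $\mu>0$. The risk of the current model never increases, which proves (a). It also proves (b) and (c) when $g_t$ is accepted.

If $g_t$ is rejected in favor of $g_s$, then $\cL_i(\hat h_i)\le\cL_i(g_s)$ and $\mu\le6\sqrt{vz}+14z$. As $v\le1$ and $\mu\le1$, this gives (b). For (c), let $a=\cE_i(g_s)$ and suppose $a>2\cE_i(g_t)$, since otherwise there is nothing to prove. Then $\mu\ge a/2$ and $v\le4Va^\beta$, so either $a\le48\sqrt{Va^\beta z}$ or $a\le56z$. As $a\le1\le V$, both cases give $a\le48^2(Vz)^{1/(2-\beta)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $S$ attain the minimum in \eqref{eq:coal}, and let $k=|S|$. This coalition is deterministic, so no union bound over coalitions is needed. Apply (F2) to the pooled first parts of each of the three coalitions $T=[n],\{i\},S$. By the definitions of $\bar h_T$ and $\Delta$, with probability at least $1-3\delta$ all three satisfy
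\begin{equation}\label{eq:erm}
\cE_i(\bar h_T)\le\Delta(\cD_i,\cD_T)+C\sqrt{\frac{d+\log(1/\delta)}{m_T}}.
\end{equation}
Lemma~\ref{lem:select}(a) now gives \eqref{eq:glob}, and Lemma~\ref{lem:select}(b) with $t=2$ gives \eqref{eq:loc}.

For \eqref{eq:coal}, let $u=\sqrt{6\log(2/q)/\um_S}$, $J=S$ and
\[
\cG=\{T:\ \cL_i(\bar h_T)\le\cL_i(\bar h_S)+\Delta_i(S)+u\}.
\]
If $T\notin\cG$ and $j\in S$, then $\cL_j(\bar h_T)-\cL_j(\bar h_S)>u$. Hoeffding's inequality for $m_j/3$ variables in $[-1,1]$ bounds the probability in \eqref{eq:sep} by $e^{-m_ju^2/6}\le q/2$. By Lemmas~\ref{lem:list} and~\ref{lem:select}(b),
\[
\cE_i(\hat h_i)\le\cE_i(\bar h_S)+\Delta_i(S)+u+C\sqrt{L/m_i}.
\]
Insert \eqref{eq:erm}. Convexity gives $\Delta(\cD_i,\cD_S)\le\Delta_i(S)$, and both $u$ and $\sqrt{\log(1/\delta)/m_S}$ are at most $C\sqrt{L/\um_S}$. This proves \eqref{eq:coal}. The total failure probability is at most $3\delta+2\delta+\delta$. \qed

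\subsection{Proof of Corollaries~\ref{cor:apfl} and~\ref{cor:weights}}\label{app:cor}
For Corollary~\ref{cor:apfl}, use Lemma~\ref{lem:select}, and apply (F2) to the first part of client $i$, to the pooled first parts, and to the entire pooled sample. The bound by $A_{\rm loc}$ is \eqref{eq:loc}. With $\rho=\sqrt{(d+\log(1/\delta))/m}$, we also have
\[
\cL_i(\hat h_i)-\|\bar\cD-\cD_i\|_1\le\cL_{\bar\cD}(\bar h_{[n]})\le\cL_{\bar\cD}(\bar h^*)+C\rho\le\hat\cL_{\bar\cD}(\bar h^*)+2C\rho,
\]
which is the bound by $A_{\rm glob}$ after renaming $C$. The comparison with \eqref{eq:apfl} follows from $2(1-\alpha)^2+2\alpha^2\ge1$.

For Corollary~\ref{cor:weights}, let $\bar\Delta=\sum_j\lambda_j\Delta(\cD_i,\cD_j)$ and $S=\{j:\Delta(\cD_i,\cD_j)\le2\bar\Delta\}$. Markov's inequality gives $\sum_{j\in S}\lambda_j\ge1/2$. The Cauchy--Schwarz inequality then gives $1/m_S\le4\sum_j\lambda_j^2/m_j$. Substitute this $S$ in \eqref{eq:coal}. \qed

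\section{Proof of Lower Bound}\label{app:lower}
We prove Theorem~\ref{thm:lower} by Assouad's method. Put $\gamma=R/8$. For $s\le d$ and $\sigma\in\{\pm1\}^s$, let $P_\sigma$ draw $x$ uniformly from $[s]$ and $y\in\{\pm1\}$ with conditional mean $\gamma\sigma_x$. Any two of these distributions are within $2\gamma<R/3$ in $\|\cdot\|_1$.

Let $k\in\{0,\dots,n\}$ be the number of indices $l$ with $\epsilon_l<R/3$. A federation built from the $P_\sigma$ has the required profile as soon as $k$ clients in $[n]$ share the target's distribution. We set $\cD_0=P_\sigma$ and distinguish two cases.

\paragraph{Case 1: $k=0$ or $\sqrt{d/(km_1)}\ge R/3$.} Take $s=d$. Clients $1,\dots,k$ receive $P_\sigma$, and the others receive $P_{(1,\dots,1)}$. Since $m_0\le d/R^2$, the number of examples whose law depends on $\sigma$ is $m_0+km_1\le10s/R^2$.

\paragraph{Case 2: otherwise.} Let $\lambda=\lfloor\log_2(n/k)\rfloor$. The definition of $R$ forces $\sqrt{\lambda/m_0}>R/3$, so $\lambda\ge1$. Take $s=d\wedge\lambda$. Since $k2^s\le n$, we can assign distributions to clients $1,\dots,n$, independently of $\sigma$, so that each $P_{\sigma'}$ is used at least $k$ times. Only the target's examples depend on $\sigma$, and their number is $m_0\le9s/R^2$.

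\medskip
In both cases, let $\sigma$ and $\sigma'$ differ in one coordinate. Then $\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac\gamma s\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2/s$. The laws of the full data therefore have divergence at most $30\gamma^2/R^2<1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

Draw $\sigma$ uniformly. It follows that $\Prob(\sigma_x\hat h(x)\le0)\ge1/4$ for each $x\in[s]$. The fraction $F\in[0,1]$ of such coordinates has mean at least $1/4$, so $\Prob(F\ge1/8)\ge1/7$. The same inequality holds for some fixed $\sigma$. On this event,
\[
\cE_0(\hat h)=\frac\gamma{2s}\sum_{x\le s}\big(1-\sigma_x\hat h(x)\big)\ge\frac{\gamma F}2\ge\frac R{128}.
\]
This proves the theorem. \qed

\section{Proof of Fast Rates}\label{app:fast}
\subsection{Proof of a Technical Lemma}
We first bound the error of the coalition's own model. The argument is the offset symmetrization of \citet{liang2015}, written out for non-identical distributions.

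\begin{lemma}\label{lem:fasterm}
In the setting of Theorem~\ref{thm:fast}, let $\bar\cE=\sum_{j\in S}(m_j/m_S)\cE_j$. With probability at least $1-2\delta$,
\[
\bar\cE(\bar h_S)\le u_1:=3\Lambda_S+C\Big(V\,\frac{d\log m_S+\log(1/\delta)}{m_S}\Big)^{\frac1{2-\beta}}.
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_M$, with $M=m_S/3$, be the pooled first parts. Write $\hat Pf=M^{-1}\sum_lf(\xi_l)$ and $Pf=\E_{\cD_S}f$. Put
\[
N_0=e(d+1)(8eM)^d,\qquad x=3+\log(N_0/\delta),\qquad\varepsilon=(Vx/M)^{1/(2-\beta)}.
\]
We show that $\bar\cE(\bar h_S)\le3\Lambda_S+165\varepsilon$, and may assume $\varepsilon\le1$. Fix $h^\circ$ with $\bar\cE(h^\circ)\le\Lambda_S+\varepsilon$, and let $f_h=\ell_h-\ell_{h^\circ}$.

Let $\Phi$ be either $\{f_h\}$ or $\{-f_h^2\}$, and fix $\eta\in(0,1]$. Define $Z=M\sup_{f\in\Phi}\{Pf-\hat Pf-\eta(Pf^2+\hat Pf^2)\}$. Introduce independent copies $\xi_l'$ and uniform signs $\varsigma_l$. Jensen's inequality and the exchangeability of $\xi_l$ and $\xi_l'$ give
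\[
\E e^{\eta Z}\le\E\exp\Big(\eta\sup_{f\in\Phi}\sum_l\big[\varsigma_l(f(\xi_l')-f(\xi_l))-\eta(f(\xi_l')^2+f(\xi_l)^2)\big]\Big).
\]
Condition on the $2M$ points. By (F1) at radius $1/(4M)$, there are at most $N_0$ members of $\Phi$ such that each $f\in\Phi$ differs from one of them by at most $1$ in total over these points. Passing to this net changes the sum by at most $1+2\eta\le3$. For a fixed function, the expectation over the signs is at most one, because $\cosh(\eta(a-b))\le e^{\eta^2(a^2+b^2)}$. Hence $\E e^{\eta Z}\le e^3N_0$, and $Z\le x/\eta$ with probability at least $1-\delta$.

For $\Phi=\{-f_h^2\}$ and $\eta=1/2$, this and $f_h^4\le f_h^2$ yield $\hat Pf_h^2\le3Pf_h^2+4x/M$. Combine it with the case $\Phi=\{f_h\}$ and $\eta=\varepsilon^{1-\beta}/(16V)$. With probability at least $1-2\delta$,
\[
Pf_h-\hat Pf_h\le4\eta Pf_h^2+\frac{5x}{\eta M}=4\eta Pf_h^2+80\varepsilon\qquad\text{for all }h\in\cH.
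\]
Take $h=\bar h_S$, so that $\hat Pf_h\le0$. Let $a=\bar\cE(h)$ and $b=\bar\cE(h^\circ)$. Assumption~\ref{as:bern} and concavity give
\[
Pf_h^2\le2V(a^\beta+b^\beta)\le2V\varepsilon^{\beta-1}(a+b+2\varepsilon).
\]
Thus $a-b\le(a+b)/2+81\varepsilon$, and $a\le3b+162\varepsilon\le3\Lambda_S+165\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast} and Corollary~\ref{cor:square}}
Let $k=|S|$, and define
\[
u=16u_1+\Big(\frac{120V\log(2/q)}{\um_S}\Big)^{\frac1{2-\beta}},\qquad J=\{j\in S:\cE_j(\bar h_S)\le u/2\}.
\]
Let $\cG$ be the family of coalitions $T$ such that $\cE_j(\bar h_T)\le u$ for some $j\in S$. Each weight $m_j/m_S$ is at least $1/(2k)$. On the event of Lemma~\ref{lem:fasterm}, we therefore have $k^{-1}\sum_{j\in S}\cE_j(\bar h_S)\le2u_1$, and so $|J|\ge3k/4$.

Let $j\in J$ and $T\notin\cG$, and put $a=\cE_j(\bar h_T)\in(u,1]$. Under $\cD_j$, the variable $\ell_{\bar h_T}-\ell_{\bar h_S}$ has mean in $[a/2,a]$ and second moment at most $4Va^\beta$. By (F3), the probability in \eqref{eq:sep} is at most
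\[
\exp\Big(-\frac{m_j}3\cdot\frac{a^2/4}{8Va^\beta+4a/3}\Big)\le\exp\Big(-\frac{m_ja^{2-\beta}}{120V}\Big)\le\frac q2.
\]
Lemma~\ref{lem:list} provides an index $t$ with $T_t\in\cG$ and $z_t\le CL/m_i$. Then $\cE_i(g_t)\le\psi(u)$, and Lemma~\ref{lem:select}(c) proves the theorem. The failure probability is at most $2\delta+2\delta+\delta$.

For the corollary we use the classical convexity argument of \citet{lee1998}. For both losses, $\phi_h=\sqrt{\ell_h}\in[0,1]$ is convex in $h$. Comparing $h^*=h_j^*$ with $(h+h^*)/2\in\cH$ gives
\[
\cL_j(h^*)\le\E_{\cD_j}\Big(\frac{\phi_h+\phi_{h^*}}2\Big)^2=\frac{\cL_j(h)+\cL_j(h^*)}2-\frac14\E_{\cD_j}(\phi_h-\phi_{h^*})^2.
\]
Since $(\ell_h-\ell_{h^*})^2\le4(\phi_h-\phi_{h^*})^2$, Assumption~\ref{as:bern} holds with $\beta=1$ and $V=8$. Apply the theorem with $\psi(u)=\kappa u+\Gamma$ and $\Lambda_S\le\Gamma$. \qed

\section{Proof of the Bound for Parameter Estimation}\label{app:param}
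We prove Theorem~\ref{thm:param}. By the standard equivalence of sub-Gaussian tail and moment conditions, \eqref{eq:subg} implies that $\tilde\theta_j$ has bias of norm at most $c_K/\sqrt{m_j}$, and that its centered version is sub-Gaussian with variance proxy $c_K^2/m_j$. Both terms of the minimum in \eqref{eq:param} absorb the relevant biases. After recentering and rescaling, we may thus assume that $\xi_j=\tilde\theta_j-\theta_j$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\langle a,\xi_j\rangle}\le e^{\|a\|^2/(2m_j)}\qquad\text{for all }a\in\mathbb R^d.
\end{equation}

\paragraph{The estimator.}
Each source supplies a single vector, so we cannot split samples. Instead, a source ranks only coalitions of earlier sources. Let $\bar\theta_T=|T|^{-1}\sum_{j\in T}\tilde\theta_j$, and run \eqref{eq:update} with
\[
\cA_j=\{T:\emptyset\ne T\subseteq[j-1]\},\qquad s_j(T)=\|\tilde\theta_j-\bar\theta_T\|,\qquad\cF_j=\sigma(\tilde\theta_1,\dots,\tilde\theta_j).
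\]
Let $\bar\pi$ be the uniform mixture of $\pi_2,\dots,\pi_n$ and the $n$ point masses at singletons. Draw $T_1,T_2,\dots$ i.i.d.\ from $\bar\pi$. Define candidates and penalties by
\[
\mu_0=\tilde\theta_0,\quad p_0=\frac{4d}{m_0},\qquad\mu_t=\bar\theta_{T_t},\quad p_t=\frac{4\log(2t^2)}{m_0}\quad(t\ge1).
\]
Let $\hat\theta$ be a candidate that minimizes $\|\tilde\theta_0-\mu_t\|^2+p_t$. It exists because $p_t\to\infty$. Averaging over the draws would give a non-randomized estimator with no larger risk.

\paragraph{Selection.}
Condition on the sources and the list. Put $v_t=\mu_t-\theta_0$ and
\[
Z=\sup_{t\ge0}\big\{2\langle\xi_0,v_t\rangle-\tfrac12\|v_t\|^2-p_t\big\}.
\]
The criterion equals $\|\xi_0\|^2+\|v_t\|^2-2\langle\xi_0,v_t\rangle+p_t$. Hence, for every $t$,
\[
\tfrac12\|\hat\theta-\theta_0\|^2\le\|v_t\|^2-2\langle\xi_0,v_t\rangle+p_t+Z.
\]
Bound $\E e^{m_0Z/4}$ by the sum over $t$. By \eqref{eq:mgf}, the term of index $t\ge1$ is at most $1/(2t^2)$. Integrating \eqref{eq:mgf} over a Gaussian vector $a$ gives $\E e^{3m_0\|\xi_0\|^2/8}\le2^d$, so the term of index $0$ is at most $(2/e)^d$. Thus $\E e^{m_0Z/4}\le2$ and $\E Z\le3/m_0$. Taking the best $t$ and removing the conditioning,
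\begin{equation}\label{eq:pls}
\E\|\hat\theta-\theta_0\|^2\le2\min\Big\{\frac{4d}{m_0},\ \E X\Big\}+\frac6{m_0},\qquad X=\min_{t\ge1}\{\|v_t\|^2+p_t\}.
\end{equation}

\paragraph{The list.}
Fix a coalition $S$. Let $b_S=\max_{j\in S}\|\theta_j-\theta_0\|$ and $k=\max\{1,\lfloor|S|/2\rfloor\}\ge|S|/3$. Let $T_0$ consist of the $k$ smallest elements of $S$, and put $U=\|\bar\theta_{T_0}-\theta_0\|$. Then $\E U^2\le b_S^2+d/(km_1)$. For $\delta\in(0,1)$, set $u^2=8\log(2/q)/m_1$ and
\[
\cG=\{T:\ \|\bar\theta_T-\theta_0\|\le U+2b_S+u\}.
\]
We claim that $\bar\pi(\cG)\ge kq/(8n)$ with probability at least $1-\delta$. If $|S|=1$, this holds because the singleton $T_0$ lies in $\cG$.

Otherwise, let $S'$ consist of the next $k$ elements of $S$, so that $T_0\in\cA_j$ for $j\in S'$. For such $j$ and $T\in\cA_j$, membership of $T$ in $\cG$ is $\cF_{j-1}$-measurable. Suppose $T\notin\cG$. The distances $a=\|\bar\theta_T-\theta_j\|$ and $a_0=\|\bar\theta_{T_0}-\theta_j\|$ then satisfy $a-a_0>u$. The event $s_j(T)\le s_j(T_0)$ is the same as
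\[
2\langle\xi_j,\bar\theta_T-\bar\theta_{T_0}\rangle\ge a^2-a_0^2.
\]
Since $\|\bar\theta_T-\bar\theta_{T_0}\|\le a+a_0$, \eqref{eq:mgf} bounds its conditional probability by $e^{-m_1u^2/8}=q/2$. Lemma~\ref{lem:key}, applied to $T_0$ and $S'$, gives $\pi_j(\cG)\ge q/2$ for more than $k/2$ indices. Each $\pi_j$ has weight at least $1/(2n)$ in $\bar\pi$, which proves the claim.

As in Lemma~\ref{lem:list}, with probability at least $1-2\delta$ one of the first $t_*$ draws lies in $\cG$. On that event,
\[
X-3U^2-12b_S^2\le3u^2+p_{t_*}\le C\,\frac{\log(en/k)+\log(1/\delta)}{m_0\wedge m_1}.
\]
The left side does not depend on $\delta$, so we may integrate this tail bound. We obtain
\[
\E X\le15b_S^2+\frac{3d}{km_1}+C\,\frac{\log(en/k)}{m_0\wedge m_1}.
\]
Together with \eqref{eq:pls} and $k\ge|S|/3$, this proves \eqref{eq:param}.

\paragraph{The cost of adaptation.}
Let $S$ attain $\mathfrak R(b)$. If $|S|m_1\le m_0$, then $d/m_0\le2\mathfrak R(b)$. Otherwise $\max_{j\in S}b_j^2+d/(|S|m_1)\le2\mathfrak R(b)$, and $\log(en/|S|)\le n/|S|$ gives
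\[
\frac{\log(en/|S|)}{m_0\wedge m_1}\le\frac{2nm_1}{d\,(m_0\wedge m_1)}\,\mathfrak R(b).
\]
This proves the upper bound on $\mathfrak C^\star$.

For the lower bound take $\tilde\theta_j\sim\mathcal N(\theta_j,I/m_j)$. When $b=0$, the Gaussian minimax risk is $d/(m_0+nm_1)=\mathfrak R(0)$, so $\mathfrak C^\star\ge1$. Next, fix $v$ with $\|v\|=1/(2\sqrt{m_0})$. Place $\lfloor n/2\rfloor$ sources at $v$ and the others at $-v$. Let $\theta_0=\pm v$ and $b_j=\|\theta_j-\theta_0\|\le1$. In both configurations $\mathfrak R(b)\le3d/(nm_1)$. Their laws have Kullback--Leibler divergence $1/2$, hence total variation distance at most $1/2$. Under one of them, any estimator therefore has error at least $\|v\|$ with probability at least $1/4$. Its mean squared error is then at least $1/(16m_0)$, so $\mathfrak C^\star\ge nm_1/(48dm_0)$. \qed

\end{document}
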